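\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\DQ}{\mathrm{DCMCF}_Q}
\newcommand{\conv}{\operatorname{conv}}

\title{The Exact Approximation Threshold of Delay-Constrained\\ Concurrent Flow with $Q$ Preemptive Priority Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Delay-Constrained Maximum Concurrent Flow problem, each link is an M/M/1 queue and every path that carries flow must meet a bound on its mean delay. The problem is non-convex and strongly NP-hard. We determine its approximability when each link has $Q$ preemptive priority classes. In our model the candidate paths are listed, the flow of a path may be divided among the classes in any proportions on each link, and link delays add up as in Kleinrock's independence approximation.

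Fix rational numbers $0<\lambda<1<T$. If $Q\ge\Lambda(\lambda,T)$, one linear program attains a fraction $\lambda$ of the optimal throughput within $T$ times the delay bounds. If $Q<\Lambda(\lambda,T)$, this task is NP-hard. Here $\Lambda$ is an explicit ratio of two elliptic integrals, which counts the sides of a Poncelet polygon. In particular, the link speed-up with which a polynomial-time algorithm can match the optimum has the sharp threshold $\sec^2(\pi/(2Q+2))$: it is $2$ for one class, $4/3$ for two, and about $1.031$ for eight. When the delay bounds may not be exceeded, we determine the optimal exponent of the approximation ratio for every fixed $Q$. With enough classes, the feasible set becomes exactly convex and there is a fully polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}

An operator who sells latency guarantees must decide how much traffic to accept and where to send it, knowing that every accepted packet slows down the others. Ben-Ameur, Beraud-Sudreau, Kerivin and Martin \cite{BBKM} study this question as the Delay-Constrained Maximum Concurrent Flow problem (DCMCF). They prove that it is strongly NP-hard, give a convex relaxation and an approximation algorithm, and ask for better relaxations and better guarantees. Their model treats a link as one queue, whereas an output port of a router usually has several. We determine exactly what each additional queue is worth to a polynomial-time algorithm.

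Let $D=(V,A)$ be a directed graph with capacities $c_a>0$; parallel arcs are allowed. Each commodity $k\in K$ has a source $s^k$, a destination $t^k\ne s^k$, a size $b^k>0$, a delay bound $d^k>0$ and a nonempty set $P^k$ of paths from $s^k$ to $t^k$. All data are rational. As in \cite{BBKM}, the paths are listed in the input unless we say otherwise. Let $\cP$ be the disjoint union of the sets $P^k$, and write $d_p=d^k$ for $p\in P^k$.

Every arc has classes $1,\dots,Q$, and a class preempts those with larger index. The variable $z_p$ is the flow on path $p$, and $w_{p,a,q}$ is the part of it placed in class $q$ on arc $a\in p$. Let $h_{a,q}$ be the utilization of $a$ by the first $q$ classes, with $h_{a,0}=0$. The mean delay of class $q$ in an M/M/1 queue is \cite{Kleinrock}
\[
\delta_{a,q}=\frac{1}{c_a(1-h_{a,q-1})(1-h_{a,q})}.
\]
This leads to the following problem:
\begin{align}
\DQ:\qquad &\max\ \gamma \nonumber\\
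&\sum_{p\in P^k}z_p=\gamma b^k &&\forall k\in K,\label{eq:gamma}\\
&\sum_{q=1}^Q w_{p,a,q}=z_p,\qquad w\ge0 &&\forall p\in\cP,\ a\in p,\label{eq:mark}\\
&h_{a,q}=\frac1{c_a}\sum_{j\le q}\sum_{p\ni a}w_{p,a,j}<1 &&\forall a\in A,\ q\le Q,\label{eq:load}\\
&\sum_{a\in p}\sum_{q=1}^Q\delta_{a,q}\,w_{p,a,q}\le d_pz_p &&\forall p\in\cP.\label{eq:delay}
\end{align}
Constraint \eqref{eq:delay} bounds the mean delay of $p$ if $z_p>0$ and is void otherwise. For $Q=1$ we recover DCMCF.

Two modelling choices should be kept in mind. First, a packet of $p$ receives class $q$ on arc $a$ with probability $w_{p,a,q}/z_p$, and the bound concerns the mean over this choice. Second, every arc is evaluated as if its input were Poisson. This is exact for paths with one arc. For longer paths and $Q\ge2$ it is the usual independence approximation. Our theorems concern the optimization problem above.

Let $\gamma_Q$ be the optimal value of $\DQ$. A vector $z$ satisfying \eqref{eq:gamma} has \emph{throughput} $\gamma$. Let $\cF_Q(T)$ be the set of vectors $z$ for which \eqref{eq:mark}--\eqref{eq:delay} can be satisfied with $Td_p$ in place of $d_p$. Scaling down the variables of a path increases no delay, so $\cF_Q(T)$ is closed under decreasing coordinates. A \emph{$(\lambda,T)$-approximation} is a vector of $\cF_Q(T)$, together with its variables $w$, whose throughput is at least $\lambda\gamma_Q$.

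We end with some notation. Put $\phi(x)=x/(1-x)$ for $0\le x<1$ and $\phi(x)=+\infty$ for $x\ge1$. For $0\le u\le v<1$, the chord of $\phi$ through $u$ and $v$ (the tangent if $u=v$) is
\[
\ell_{u,v}(x)=\frac{x-uv}{(1-u)(1-v)}.
\]
A direct computation gives
\begin{equation}\label{eq:chord}
\ell_{u,v}(x)-\phi(x)=\frac{x-u}{1-u}\cdot\frac{v-x}{1-v}\cdot\frac1{1-x}\qquad(0\le x<1).
\end{equation}
For $S\subseteq\cP$, we write $z_a(S)=\sum_{p\in S,\,p\ni a}z_p$.

\subsection{Related work}

\subsubsection*{Flows with delay bounds}
Routing under M/M/1 path-delay constraints was shown to be NP-hard in \cite{BO}, and disjunctive relaxations were developed in \cite{HBCO}. The algorithm of \cite{BBKM} has a ratio of order $1/(\beta|K||P|)$, where $\beta=\max_kb^k/\min_kb^k$ and $|P|=\max_k|P^k|$. Delays proportional to the load are studied in \cite{BMV}, and the minimization of the largest path delay in \cite{CSS}. A fraction $1-\epsilon$ of the throughput with delays multiplied by $1/\epsilon$ is obtained in \cite{LDZC} for one commodity with convex delays, and in \cite{LZC} for several commodities with constant delays. In all these works the packets on an arc share the same delay.

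\subsubsection*{Priority queues}
The mean delays that a multiclass M/M/1 queue can achieve form a polyhedron with a polymatroid structure \cite{CM,SY}. Proposition~\ref{prop:greedy} adapts the greedy argument of that theory. The idea that optimizing priorities can restore convexity in the arrival rates appears for weighted delay objectives; see \cite{SS,Stidham}. In deterministic delay models, priorities that vary from hop to hop are used in \cite{WXBZ}, and fixed delay budgets per queue in \cite{GVK,LW}. Losses caused by a limited number of classes have been studied in real-time scheduling \cite{LS}, where geometric grids like that of Section~\ref{sec:exactalg} appear, and in rationing \cite{Wilson}, where the loss is also of order $1/Q^2$. We know of no earlier exact approximation threshold for routing with $Q\ge2$ classes.

\subsubsection*{On polygons between two conics}
The construction of a nested polygon by successive tangents is classical \cite{ABOSY}. Between two conics it is Poncelet's construction, which Jacobi turned into a translation by means of an elliptic integral; see \cite{BKOR}. Lemma~\ref{lem:levels} is an instance of Jacobi's argument.

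\subsection{Contributions and paper organization}

For $0<\lambda<1<T$, define
\begin{equation}\label{eq:Lambda}
I(x)=\int_0^{\arcsin\sqrt x}\frac{d\theta}{\sqrt{(T-1)\cos^2\theta+(\lambda^{-1}-1)\sin^2\theta}},
\qquad
\Lambda(\lambda,T)=\frac{I(\lambda)}{I(1-1/T)}.
\end{equation}
Our main result is Theorem~\ref{thm:main}:
\begin{quote}
\emph{Fix $Q$ and rational numbers $0<\lambda<1<T$. Unless $\mathrm P=\mathrm{NP}$, a $(\lambda,T)$-approximation of $\DQ$ can be computed in polynomial time if and only if $Q\ge\Lambda(\lambda,T)$.}
\end{quote}
For $Q=1$ the algorithm is the familiar rule of capping the utilization of every link. The substance of the result lies in $Q\ge2$. There the algorithm gives each class a fixed share of every link, independent of the network and of the demands, and solves one linear program.

Section~\ref{sec:complexity} proves the hardness half of this result, its unconditional counterpart for convex relaxations, and a hardness result for exact delay bounds. Section~\ref{sec:relax} introduces a convex relaxation and shows that it equals the feasible set when $Q$ is at least the number of paths through each arc. Section~\ref{sec:alg} proves the algorithmic half. It also obtains, for fixed $Q$ and exact delay bounds, the ratio $\Omega(\Delta^{-1/Q})$, where
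\[
\Delta=|P|\,\frac{\sum_kb^k}{\min_kb^k}\le\beta|K||P|.
\]
The exponent $1/Q$ is optimal unless $\mathrm P=\mathrm{NP}$, and logarithmically many classes give an approximation scheme. Section~\ref{sec:other} discusses other service disciplines.

\section{Complexity}\label{sec:complexity}

Throughout, $0<\lambda<1<T$ are fixed rational numbers and $\Lambda=\Lambda(\lambda,T)$. We first find traffic that a single arc with fewer than $\Lambda$ classes cannot serve. We then show that avoiding this traffic on every arc is NP-hard.

\subsection{A single arc}

For a solution of \eqref{eq:mark}--\eqref{eq:load}, put $n_a(S)=\sum_{p\in S,\,p\ni a}\sum_q\delta_{a,q}w_{p,a,q}$. By Little's law, this is the mean number of packets of $S$ present at $a$.

\begin{lemma}\label{lem:chord}
Let $a\in A$, $S\subseteq\cP$ and $x=z_a(S)/c_a$. Then $n_a(S)\ge\ell_{h_{a,q-1},h_{a,q}}(x)$ for every class $q$. In particular, $n_a(S)\ge\phi(x)$.
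\end{lemma}

\begin{proof}
Rescale so that $c_a=1$, and omit the index $a$. Let $w_j\in[0,h_j-h_{j-1}]$ be the flow of $S$ in class $j$. The delays $\delta_j$ are nondecreasing, and $\delta_j(h_j-h_{j-1})=\phi(h_j)-\phi(h_{j-1})$. Hence
\[
n(S)-\delta_qx=\sum_j(\delta_j-\delta_q)w_j\ge\sum_{j<q}(\delta_j-\delta_q)(h_j-h_{j-1})=\phi(h_{q-1})-\delta_qh_{q-1}.
\]
This is the first claim, since $\delta_q$ is the slope of the chord. For the second, choose $q$ with $h_{q-1}\le x\le h_q$ and use \eqref{eq:chord}.
\end{proof}

An arc with $Q$ classes thus replaces the hyperbola $\phi$ by an inscribed polygon with $Q$ sides. A $(\lambda,T)$-approximation can afford the higher hyperbola $x\mapsto\lambda T\phi(x/\lambda)$. The next lemma builds a polygon whose sides are chords of the first curve and tangents of the second. Let
\[
G(u,v)=\sqrt{uv/\lambda}+\sqrt{T(1-u)(1-v)}.
\]

\begin{lemma}\label{lem:levels}
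Set $\alpha_0=0$. As long as $\alpha_q<\lambda$, there is a unique $\alpha_{q+1}\in(\alpha_q,1)$ with $G(\alpha_q,\alpha_{q+1})=1$. On $[\alpha_q,1]$, the function $G(\alpha_q,\cdot)$ is larger than $1$ before this point and smaller after it. The numbers $\alpha_q$ are rational, $\alpha_1=1-1/T$, and $I(\alpha_q)=qI(\alpha_1)$. Consequently, the first index with $\alpha_q\ge\lambda$ is $Q^*=\lceil\Lambda\rceil$.
\end{lemma}

The proof, in Appendix~\ref{app:levels}, shows that the step from $\alpha_q$ to $\alpha_{q+1}$ is a translation in the coordinate $I$.

For $0\le q<Q^*$, put $\tau_q=\sqrt{\alpha_q\alpha_{q+1}/\lambda}$. The equation $G(\alpha_q,\alpha_{q+1})=1$ gives $\tau_q<1$ and $(1-\tau_q)^2=T(1-\alpha_q)(1-\alpha_{q+1})$. Therefore
\begin{equation}\label{eq:tangent}
\ell_{\alpha_q,\alpha_{q+1}}(\lambda x)=\lambda T\,\ell_{\tau_q,\tau_q}(x)\le\lambda T\phi(x)\qquad(0\le x<1),
\end{equation}
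with equality at $x=\tau_q$. These points of contact define the traffic that we need.

\begin{lemma}\label{lem:obstruction}
Let $Q<\Lambda$. There are rational numbers $\eta>0$ and $0=r_0<r_1<\dots<r_Q=1-\eta$ such that no sequence $0\le h_1\le\dots\le h_Q<1$ satisfies all of
\begin{align}
\frac1{1-h_1}&\le T(1+\eta),\label{eq:o1}\\
\ell_{h_q,h_{q+1}}(\lambda r_q)&\le\lambda T(1+\eta)\,\phi(r_q)\qquad(1\le q<Q),\label{eq:o2}\\
h_Q&\ge\lambda-2\eta.\label{eq:o3}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:obstruction}. For $\eta=0$ and $r_q=\tau_q$, the first two conditions force $h_q\le\alpha_q$ for every $q$, which contradicts the third.

\subsection{Hardness below the threshold}\label{sec:reduction}

We reduce from \textsc{Hitting Set}. An instance consists of a finite set $E$, nonempty subsets $H_1,\dots,H_m$ and an integer $\nu\ge1$. A hitting set is a subset of $E$ that meets every $H_j$. We use the hardness of the equivalent \textsc{Set Cover} problem \cite{BGLR}: for every constant $C\ge1$, it is NP-hard to distinguish instances with a hitting set of size at most $\nu$ from instances with no hitting set of size at most $C\nu$.

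Let $Q<\Lambda$, and take $\eta$ and $r_0,\dots,r_Q$ from Lemma~\ref{lem:obstruction}. The network consists of parallel arcs: an arc of capacity $1$ for each $e\in E$, also denoted by $e$, and an overflow arc $o$ of capacity $\nu+1$. There are two kinds of commodities.
\begin{itemize}
\item \textbf{Residents.} For $e\in E$ and $1\le q\le Q$, commodity $(e,q)$ has size $r_q-r_{q-1}$ and delay bound $(1+\eta)/((1-r_{q-1})(1-r_q))$. If $q<Q$, it may only use $e$. If $q=Q$, it may use $e$ and $o$.
\item \textbf{Probes.} For $1\le j\le m$, probe $j$ has size $\eta^2/(8m)$ and delay bound $1+\eta$. It may use the arcs of $H_j$.
\end{itemize}

\begin{proposition}\label{prop:yes}
Every hitting set $X$ with $|X|\le\nu$ yields a solution of $\DQ$ with throughput $1$, in which every used path has a delay at least $\eta/2$ below its bound.
\end{proposition}

\begin{proof}
Every bound has the form $(1+\eta)\kappa$ with $\kappa\ge1$. It suffices to achieve the delay $(1+\eta/2)\kappa$.

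On an arc $e\notin X$, place all of $(e,q)$ in class $q$, for every $q$. Its delay is exactly $\kappa$.

For $e\in X$, send $(e,Q)$ through $o$ in class $1$. The load of $o$ is at most $\nu$, so its delay is at most $1$. Send each probe $j$ through an arc of $X\cap H_j$ in class $1$. On each $e\in X$, place $(e,q)$ in class $q+1$ for $q<Q$. The probes have total size $\eta^2/8$, and $1-r_q\ge\eta$ for all $q$. They therefore multiply each factor $1-r_q$ by at least $1-\eta/8$. The delays on $e$ are at most $(1-\eta/8)^{-2}\kappa\le(1+\eta/2)\kappa$.
\end{proof}

\begin{proposition}\label{prop:no}
Let $z\in\cF_Q(T)$ have throughput $\lambda$. Let $X(z)$ be the set of elements $e$ such that $(e,Q)$ sends at least $\eta$ through $o$. Then $X(z)$ is a hitting set of size at most $2\nu/\eta$.
\end{proposition}

\begin{proof}
The capacity of $o$ gives $\eta|X(z)|\le\nu+1\le2\nu$. Suppose that $X(z)$ misses some $H_j$. Then probe $j$ uses an arc $e\notin X(z)$. Let $h_q=h_{e,q}$.

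The delay of the probe on $e$ is at least $\delta_{e,1}=1/(1-h_1)$, which gives \eqref{eq:o1}. The load of $e$ is at least $\lambda r_Q-\eta\ge\lambda-2\eta$, which gives \eqref{eq:o3}. For $q<Q$, let $S$ consist of the paths of $(e,1),\dots,(e,q)$. Then $z_e(S)=\lambda r_q$, and the sum of their delay constraints is
\[
n_e(S)\le\lambda T(1+\eta)\sum_{i\le q}\frac{r_i-r_{i-1}}{(1-r_{i-1})(1-r_i)}=\lambda T(1+\eta)\,\phi(r_q).
\]
Lemma~\ref{lem:chord}, applied to class $q+1$, gives \eqref{eq:o2}. This contradicts Lemma~\ref{lem:obstruction}.
\end{proof}

\begin{theorem}\label{thm:hard}
If $Q<\Lambda(\lambda,T)$, computing a $(\lambda,T)$-approximation of $\DQ$ is NP-hard, even when all commodities have the same size. This holds for listed paths with one arc each, and also for acyclic networks in which every path is allowed.
\end{theorem}

\begin{proof}
Take $C=2/\eta$. If there is a hitting set of size at most $\nu$, then $\gamma_Q\ge1$ by Proposition~\ref{prop:yes}, so the approximation has throughput at least $\lambda$. Conversely, such a solution can be scaled down to throughput $\lambda$, and Proposition~\ref{prop:no} gives a hitting set of size at most $C\nu$. The approximation therefore distinguishes the two cases.

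To allow every path, give each arc its own two endpoints and each commodity its own source and destination. Join the source to the tails of the permitted arcs, and their heads to the destination, by arcs of capacity $1+4/\eta$. No other paths are created. In Proposition~\ref{prop:yes}, the new arcs have load at most $1$ and add at most $\eta/2$ to the delay of a path. Proposition~\ref{prop:no} remains valid because they can only add delay.

Finally, all sizes are multiples of $1/(Mm)$ for a constant integer $M$. Split each commodity into copies of this size. Splitting or merging copies preserves the arc loads, and for fixed loads \eqref{eq:delay} is linear and homogeneous. The attainable throughputs are thus unchanged.
\end{proof}

The same construction limits every convex relaxation in the flow variables, with no complexity assumption.

\begin{corollary}\label{cor:hull}
If $Q<\Lambda(\lambda,T)$, there is an instance for which $\lambda\conv\cF_Q(1)\not\subseteq\cF_Q(T)$.
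\end{corollary}

\begin{proof}
Take $m=\nu=1$, $H_1=E$ and $|E|>1/\eta$. Let $\bar z$ be the average of the solutions of Proposition~\ref{prop:yes} over all singletons $X$. Then $X(\lambda\bar z)$ is empty, so $\lambda\bar z\notin\cF_Q(T)$ by Proposition~\ref{prop:no}.
\end{proof}

\subsection{Hardness with exact delay bounds}

\begin{theorem}\label{thm:exacthard}
For fixed $Q\ge1$ and $\epsilon\in(0,1)$, computing a $(\Delta^{-(1-\epsilon)/Q},1)$-approximation of $\DQ$ is NP-hard, even when all commodities have the same size and at most three paths.
\end{theorem}

\begin{proof}
Consider a \textsc{3-Sat} formula with $n$ variables and $m$ clauses. Let $R=(600nm)^{\lceil1/\epsilon\rceil}$, and let $\mu_q=R^{q-Q}/4$ for $0\le q\le Q$. Take $2n$ parallel arcs of capacity $1$, one for each literal. A commodity of type $q$ has delay bound $1+12\mu_q$.
\begin{itemize}
\item Each clause has a commodity of type $0$ and size $\mu_0/m$, which may use the arcs of its literals.
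\item For $1\le q<Q$, each arc has a commodity of type $q$ and size $\mu_q$, which may use only that arc.
\item Each variable has a commodity of type $Q$ and size $\mu_Q$, which may use the arcs of its two literals.
\end{itemize}

Given a satisfying assignment, route type $Q$ on false literals and type $0$ on true literals. Each arc carries at most $Q$ types, which we place in separate classes in increasing order. The types below $q$ have load at most $\mu_q$, and the types up to $q$ have load at most $2\mu_q$. Since $\mu_q\le1/4$, the delay of type $q$ is at most $1/(1-3\mu_q)\le1+12\mu_q$. Hence $\gamma_Q\ge1$.

Now suppose that the formula is unsatisfiable and that a solution has throughput $\gamma>48/R$. For each variable, declare false one literal whose arc carries at least half of the flow of that variable, and declare the other literal true. Some clause has only false literals. Its commodity therefore uses an arc whose utilizations satisfy $h_Q\ge\gamma\mu_Q/2$.

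We show that $h_q\le24\mu_{q-1}$ on this arc for all $q\ge1$. For $q=1$, this follows from $1+h_1\le1/(1-h_1)\le1+12\mu_0$. Assume it for some $q<Q$, and let $x=\gamma\mu_q$, so that $h_q<x/2$. Lemma~\ref{lem:chord}, applied to the commodity of type $q$, gives
\[
x(1+12\mu_q)\ge\ell_{h_q,h_{q+1}}(x)\ge x\,\frac{1-h_{q+1}/2}{1-h_{q+1}}\ge x\Bigl(1+\frac{h_{q+1}}2\Bigr).
\]
Hence $h_{q+1}\le24\mu_q$. It follows that $h_Q\le24\mu_Q/R<\gamma\mu_Q/2$, a contradiction. Thus $\gamma_Q\le48/R$.

The total size is at most $n$, so $\Delta\le12nmR^Q$ and $\Delta^{(1-\epsilon)/Q}\le12nmR^{1-\epsilon}<R/48$. The approximation therefore decides satisfiability. Splitting all commodities into copies of size $\mu_0/m$ keeps the instance polynomial and leaves $\Delta$ unchanged.
\end{proof}

For $Q=1$, this shows that the dependence on $|K|$ in the ratio of \cite{BBKM} is optimal up to a factor $|K|^\epsilon$, unless $\mathrm P=\mathrm{NP}$.

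\section{Relaxation of the delay constraints}\label{sec:relax}

It is observed in \cite[Section 4.3]{BBKM} that the sum of all delay constraints of DCMCF is a convex inequality. We impose that inequality on every set of paths, as if the other paths were absent. Let $\cC$ be the set of vectors $z\ge0$ such that
\begin{equation}\label{eq:C}
\sum_{a\in A}\phi\Bigl(\frac{z_a(S)}{c_a}\Bigr)\le\sum_{p\in S}d_pz_p\qquad\forall S\subseteq\cP.
\end{equation}
The set $\cC$ is convex and compact, and it is closed under setting coordinates to zero. Let $\gamma_\infty$ be the largest throughput in $\cC$. Summing \eqref{eq:delay} over $S$ and applying Lemma~\ref{lem:chord} gives
\begin{equation}\label{eq:valid}
\cF_Q(1)\subseteq\cC\quad\text{and}\quad\gamma_Q\le\gamma_\infty\qquad\text{for every }Q.
\end{equation}
We now go in the opposite direction. In this section $T=1$ is allowed.

\subsection{A linear restriction}

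Choose \emph{levels} $0=\alpha_{a,0}\le\alpha_{a,1}\le\dots\le\alpha_{a,Q}<1$ on each arc, and define the constants
\[
\bar\delta_{a,q}=\frac1{c_a(1-\alpha_{a,q-1})(1-\alpha_{a,q})}.
\]
Let $\cL_\alpha(T)$ be the set of vectors $z$ for which some $w$ satisfies \eqref{eq:mark} and
\begin{align}
\sum_{p\ni a}w_{p,a,q}&\le(\alpha_{a,q}-\alpha_{a,q-1})\,c_a&&\forall a\in A,\ q\le Q,\label{eq:quota}\\
\sum_{a\in p}\sum_q\bar\delta_{a,q}\,w_{p,a,q}&\le Td_pz_p&&\forall p\in\cP.\label{eq:lin}
\end{align}
Maximizing the throughput over $\cL_\alpha(T)$ is a linear program. This set is also closed under decreasing coordinates. The quotas \eqref{eq:quota} imply $h_{a,q}\le\alpha_{a,q}$, and hence $\delta_{a,q}\le\bar\delta_{a,q}$. Therefore
\begin{equation}\label{eq:restr}
\cL_\alpha(T)\subseteq\cF_Q(T).
\end{equation}
Let $\psi_a$ be the piecewise linear interpolation of $\phi$ at the levels of $a$. It is convex, and its slope between $\alpha_{a,q-1}$ and $\alpha_{a,q}$ is $c_a\bar\delta_{a,q}$.

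\begin{proposition}\label{prop:greedy}
Let $z\ge0$ satisfy $z_a(\cP)\le\alpha_{a,Q}c_a$ for all $a\in A$, and
\begin{equation}\label{eq:psi}
\sum_{a\in A}\psi_a\Bigl(\frac{z_a(S)}{c_a}\Bigr)\le T\sum_{p\in S}d_pz_p\qquad\forall S\subseteq\cP.
\end{equation}
Then $z\in\cL_\alpha(T)$.
\end{proposition}

\begin{proof}
The vectors $w$ satisfying \eqref{eq:mark} and \eqref{eq:quota} form a nonempty polytope $W$. Let $g_p(w)$ be the left side of \eqref{eq:lin} minus its right side. If $z\notin\cL_\alpha(T)$, the polytope $g(W)$ misses the nonpositive orthant. There is then a vector $\pi\ge0$ with $\sum_p\pi_pg_p(w)>0$ for all $w\in W$.

Number the paths so that $\pi_1\ge\dots\ge\pi_N$, and put $\pi_{N+1}=0$ and $S_j=\{1,\dots,j\}$. On each arc, insert the flows of the paths in this order, filling class $1$ to its quota, then class $2$, and so on. For the resulting $w\in W$, the paths of $S_j$ contribute exactly $\psi_a(z_a(S_j)/c_a)$ on arc $a$. Thus $\sum_{p\in S_j}g_p(w)\le0$ by \eqref{eq:psi}, and
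\[
\sum_p\pi_pg_p(w)=\sum_{j=1}^N(\pi_j-\pi_{j+1})\sum_{p\in S_j}g_p(w)\le0.
\]
This is a contradiction.
\end{proof}

\subsection{Exactness of the relaxation}

The next lemma says that $Q$ priority classes can imitate any $Q$ queues that obey the conservation inequalities of \cite{CM}.

\begin{lemma}\label{lem:imitate}
Let $(z,w)$ satisfy \eqref{eq:mark}, and put $y_{a,q}=\sum_{p\ni a}w_{p,a,q}$. Let the real numbers $\theta_{a,q}\ge0$ satisfy
\begin{equation}\label{eq:conserve}
\sum_{q\in J}\theta_{a,q}y_{a,q}\ge\phi\Bigl(\frac1{c_a}\sum_{q\in J}y_{a,q}\Bigr)\qquad\forall a\in A,\ J\subseteq\{1,\dots,Q\}.
\end{equation}
If $\sum_{a\in p}\sum_q\theta_{a,q}w_{p,a,q}\le Td_pz_p$ for all $p$, then $z\in\cF_Q(T)$.
\end{lemma}

\begin{proof}
On each arc, number the queues so that $\theta_{a,q}$ is nondecreasing, and set $\alpha_{a,q}=\sum_{j\le q}y_{a,j}/c_a$. These levels are below $1$ by \eqref{eq:conserve}. Let $\chi_a$ be the continuous function with $\chi_a(0)=0$ and slope $c_a\theta_{a,q}$ between $\alpha_{a,q-1}$ and $\alpha_{a,q}$. By \eqref{eq:conserve}, $\chi_a\ge\phi$ at the levels, so $\chi_a\ge\psi_a$.

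A given amount of flow has the least total delay when it fills the fastest queues first. Hence $\sum_{p\in S,\,p\ni a}\sum_q\theta_{a,q}w_{p,a,q}\ge\chi_a(z_a(S)/c_a)$ for every $S$. Summing over $a$ gives \eqref{eq:psi}. We conclude by Proposition~\ref{prop:greedy} and \eqref{eq:restr}.
\end{proof}

\begin{theorem}\label{thm:convex}
If every arc belongs to at most $Q$ paths of $\cP$, then $\cF_Q(1)=\cC$. In particular, the feasible flows form a convex set, and $\gamma_Q=\gamma_\infty$.
\end{theorem}

\begin{proof}
One inclusion is \eqref{eq:valid}. Let $z\in\cC$, and first allow $2^{|\cP|}$ classes. Take as levels of $a$ all the numbers $z_a(S)/c_a$. Then $\psi_a=\phi$ at these numbers, so $z$ is feasible by Proposition~\ref{prop:greedy} and \eqref{eq:restr}.

Now regard each used path $p$ through $a$ as one queue with delay $n_a(\{p\})/z_p$, and add empty queues to reach $Q$. These delays meet the bounds, and they satisfy \eqref{eq:conserve} by Lemma~\ref{lem:chord}. Lemma~\ref{lem:imitate} gives $z\in\cF_Q(1)$.
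\end{proof}

\section{Algorithms and performance guarantees}\label{sec:alg}

Both algorithms below maximize the throughput over $\cL_\alpha(T)$ for suitable levels. The relaxation $\cC$ appears only in their analysis.

\subsection{The exact threshold}

Suppose that $Q\ge\Lambda$, that is, $Q\ge Q^*$. On every arc, take the levels $\alpha_{a,q}=\alpha_{\min\{q,Q^*\}}$ given by Lemma~\ref{lem:levels}.

\begin{proposition}\label{prop:sandwich}
With these levels, $\lambda\cC\subseteq\cL_\alpha(T)\subseteq\cF_Q(T)$ for every instance.
\end{proposition}

\begin{proof}
Let $z\in\cC$. Then $z_a(\cP)<c_a$, so $\lambda z_a(\cP)\le\alpha_{Q^*}c_a$. By \eqref{eq:tangent}, $\psi_a(\lambda x)\le\lambda T\phi(x)$ for $0\le x<1$. Inequality \eqref{eq:C} for $z$ therefore implies \eqref{eq:psi} for $\lambda z$. Apply Proposition~\ref{prop:greedy} and \eqref{eq:restr}.
\end{proof}

\begin{theorem}\label{thm:main}
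Fix an integer $Q\ge1$ and rational numbers $0<\lambda<1<T$.
\begin{enumerate}
\item[(i)] If $Q\ge\Lambda(\lambda,T)$ and the paths are listed, one linear program of polynomial size gives a $(\lambda,T)$-approximation of $\DQ$. Its throughput is at least $\lambda\gamma_\infty$.
\item[(ii)] If $Q>\Lambda(\lambda,T)$, the same holds when every path is allowed and the paths are not listed.
\item[(iii)] If $Q<\Lambda(\lambda,T)$, computing a $(\lambda,T)$-approximation is NP-hard in both settings.
\end{enumerate}
\end{theorem}

\begin{proof}
The levels are rational constants, so (i) follows from Proposition~\ref{prop:sandwich} and \eqref{eq:valid}. Part (ii) follows by a standard discretization of the delays, given in Appendix~\ref{app:all}. Part (iii) is Theorem~\ref{thm:hard}.
\end{proof}

Proposition~\ref{prop:sandwich} and Corollary~\ref{cor:hull} give the threshold a geometric meaning as well. The inclusion $\lambda\conv\cF_Q(1)\subseteq\cF_Q(T)$ holds for all instances if and only if $Q\ge\Lambda(\lambda,T)$.

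The first two cases of the condition are elementary:
\[
\Lambda\le1\iff\lambda+\frac1T\le1,\qquad\qquad
\Lambda\le2\iff\sqrt{1-\lambda}+\sqrt{1-\frac1T}\ge1.
\]
The first says that $\alpha_1\ge\lambda$. The second says that $G(\alpha_1,\lambda)\ge1$. This is automatic if $\alpha_1\ge\lambda$, and otherwise it is equivalent to $\alpha_2\ge\lambda$ by Lemma~\ref{lem:levels}. When $\lambda T=1$, there is a closed form for every $Q$.

\begin{corollary}\label{cor:speed}
Fix $Q\ge1$ and a rational number $\sigma>1$. Consider the task of routing the throughput $\gamma_Q$ of a given instance with listed paths, within its delay bounds, after all capacities are multiplied by $\sigma$. This can be done in polynomial time if
\[
\sigma\ge\sec^2\frac{\pi}{2Q+2},
\]
and it is NP-hard otherwise.
\end{corollary}

\begin{proof}
The delays of $(z,w)$ in the faster network are $1/\sigma$ times those of $(z,w)/\sigma$ in the original one. The task is therefore to find a $(1/\sigma,\sigma)$-approximation. For these parameters the integrand in \eqref{eq:Lambda} is constant. Writing $\sigma=\sec^2\omega$ with $0<\omega<\pi/2$, we get $\Lambda=(\pi/2-\omega)/\omega$. This is at most $Q$ exactly when $\omega\ge\pi/(2Q+2)$.
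\end{proof}

In this case the levels are $\alpha_q=\sin^2(q\omega)$. With two classes and $\sigma=4/3$, for example, the first class receives one quarter of each link and the second receives one half. Some thresholds are listed below, the last four rounded.
\begin{center}
\begin{tabular}{c|cccccc}
$Q$ & $1$ & $2$ & $3$ & $4$ & $6$ & $8$\\ \hline
$\sec^2(\pi/(2Q+2))$ & $2$ & $4/3$ & $1.172$ & $1.106$ & $1.052$ & $1.031$
\end{tabular}
\end{center}

\subsection{Exact delay bounds}\label{sec:exactalg}

\begin{theorem}\label{thm:exactalg}
Given an instance with listed paths, an integer $Q\ge1$ and a rational $\epsilon\in(0,1)$, one can compute a feasible solution of $\DQ$ with throughput at least
\[
(1-\epsilon)^3\,(\epsilon/\Delta)^{1/Q}\,\gamma_\infty
\]
in time polynomial in the input size, $Q$ and $1/\epsilon$. If $Q\ge\epsilon^{-1}\ln(\Delta/\epsilon)$, the throughput is at least $(1-\epsilon)^4\gamma_\infty$.
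\end{theorem}

\begin{proof}
Let $B=\sum_kb^k$. Choose a rational $\rho$ with $(1-\epsilon)(\epsilon/\Delta)^{1/Q}\le\rho\le(\epsilon/\Delta)^{1/Q}$. For a trial value $g>0$, set
\[
u_a=\min\{1,\,gB/c_a\},\qquad\alpha_{a,q}=\rho^{Q+1-q}u_a\quad(1\le q\le Q).
\]
We claim that if $g\le\gamma_\infty$, then $\cL_\alpha(1)$ contains a vector of throughput $(1-\epsilon)\rho g$.

Take a vector of $\cC$ with throughput $g$. For each $k$, set to zero the flows on $P^k$ that are smaller than $\epsilon gb^k/|P|$. The resulting $z\in\cC$ routes at least $(1-\epsilon)gb^k$ for each $k$, and its nonzero coordinates are at least $\epsilon gB/\Delta$. Hence every nonzero number $x=z_a(S)/c_a$ satisfies $\alpha_{a,1}\le x\le u_a$ and $x<1$.

Since $\rho x\le\alpha_{a,Q}$, there is a least $q\ge1$ with $\alpha_{a,q}\ge\rho x$. We have $\alpha_{a,q}\le x$: this was just shown for $q=1$, and otherwise $\alpha_{a,q}=\alpha_{a,q-1}/\rho<x$. As $\psi_a$ is convex and vanishes at $0$,
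\[
\psi_a(\rho x)\le\rho x\,\frac{\psi_a(\alpha_{a,q})}{\alpha_{a,q}}=\frac{\rho x}{1-\alpha_{a,q}}\le\rho\,\phi(x).
\]
Proposition~\ref{prop:greedy} gives $\rho z\in\cL_\alpha(1)$. Decreasing some coordinates proves the claim.

It remains to find $g$. A path with $\sum_{a\in p}1/c_a\ge d_p$ carries no flow in $\cC$, by \eqref{eq:C} with $S=\{p\}$, and we discard it. If a commodity loses all its paths, then $\gamma_\infty=0$. Otherwise, put
\[
\xi=\min_p\Bigl(1-\frac1{d_p}\sum_{a\in p}\frac1{c_a}\Bigr)\in(0,1),\qquad g_0=\frac{\xi\min_ac_a}{B}.
\]
Any routing of throughput $g_0$ has utilizations at most $\xi$, so it is feasible with one class. Thus $g_0\le\gamma_\infty\le\sum_ac_a/B$. Solve the linear program for each $g=g_0(1-\epsilon)^{-i}$, $i=0,1,\dots$, in this range, and keep the best solution. There are polynomially many trial values, and one of them lies in $[(1-\epsilon)\gamma_\infty,\gamma_\infty]$. The last assertion follows from $e^{-\epsilon}\ge1-\epsilon$.
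\end{proof}

With $\epsilon=1/2$, the ratio is at least $\Delta^{-1/Q}/16$. By Theorem~\ref{thm:exacthard}, the exponent is optimal for every fixed $Q$ unless $\mathrm P=\mathrm{NP}$.

\section{Alternative service disciplines}\label{sec:other}

Another scheduler for the same $Q$ queues, such as weighted fair sharing, cannot do better in this model. Indeed, \eqref{eq:conserve} holds for Poisson inputs and exponential service times under any scheduler that does not know the service times in advance \cite{CM}. By Lemma~\ref{lem:imitate}, letting each arc choose such a scheduler leaves $\cF_Q(T)$ unchanged.

Preemption, on the other hand, is needed for the speed-up to tend to $1$. Without it, the delay of class $q$ is \cite{Kleinrock}
\[
\delta'_{a,q}=\frac1{c_a}+h_{a,Q}\,\delta_{a,q}.
\]

\begin{proposition}\label{prop:np}
Replace $\delta$ by $\delta'$ in $\DQ$, with listed paths and fixed rational $0<\lambda<1<T$. If $T>1+\lambda$, a $(\lambda,T)$-approximation can be computed in polynomial time for every $Q\ge\Lambda(\lambda,T/(1+\lambda))$. If $T<1+\lambda$, computing one is NP-hard for every $Q$.
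\end{proposition}

\begin{proof}
Let $x=z_a(S)/c_a\le h_{a,Q}$. With the new delays, the paths of $S$ contribute $x+h_{a,Q}n_a(S)\ge x+x\phi(x)=\phi(x)$ on arc $a$. Every feasible flow therefore still lies in $\cC$.

If $T>1+\lambda$, use the linear program of Theorem~\ref{thm:main}(i) for $(\lambda,T/(1+\lambda))$, with the added constraints $z_a(\cP)\le\lambda c_a$. These constraints hold on $\lambda\cC$, so the throughput is at least $\lambda\gamma_\infty$. They also give $\delta'_{a,q}\le(1+\lambda)\delta_{a,q}$, which proves the first claim.

If $T<1+\lambda$, choose a rational $\eta\in(0,1)$ with $T(1+\eta)<1+\lambda-2\eta$. Use the construction of Section~\ref{sec:reduction} with one resident per arc, so that $r_0=0$ and $r_1=1-\eta$. The solution of Proposition~\ref{prop:yes} uses only class $1$, and then $\delta'_{a,1}=\delta_{a,1}$. In Proposition~\ref{prop:no}, a probe on an arc outside $X(z)$ would have delay at least $1+\lambda-2\eta>T(1+\eta)$, whatever its class. Both propositions thus remain true, and hardness follows as in Theorem~\ref{thm:hard}.
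\end{proof}

Setting $T=\sigma$ and $\lambda=1/\sigma$ shows that, without preemption, the required speed-up tends to the golden ratio $(1+\sqrt5)/2$ as $Q$ grows, unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}

In the additive M/M/1 model with preemptive classes chosen on each arc, the difficulty of delay-constrained routing is governed by the number of queues per link. With enough queues the problem is convex. With $Q$ queues, the condition $Q\ge\Lambda(\lambda,T)$ describes both the worst-case distance from convexity and, unless $\mathrm P=\mathrm{NP}$, the reach of polynomial-time algorithms. Fixed class quotas and one linear program attain this limit.

We do not know the thresholds when a packet must keep its class along its path, when each sequence of classes must meet the delay bound separately, or when a fixed number $Q\ge2$ of classes is served without preemption. It also remains to determine how much of the guarantee survives in the stochastic network itself, where priorities make the internal streams non-Poisson.

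\appendix

\section{Proofs for a single arc}

\subsection{Proof of Lemma~\ref{lem:levels}}\label{app:levels}

\begin{proof}
For $\theta,\omega\in[0,\pi/2]$, put
\begin{align*}
F(\theta,\omega)&=G(\sin^2\theta,\sin^2\omega)=\sqrt T\cos\theta\cos\omega+\lambda^{-1/2}\sin\theta\sin\omega,\\
U(\theta)&=(T-1)\cos^2\theta+(\lambda^{-1}-1)\sin^2\theta>0.
\end{align*}
The second derivative of $F$ in either variable is $-F\le0$, so $F$ is concave in each variable. Moreover, $F(\theta,\theta)>1$ for all $\theta$, and $F(\theta,\pi/2)<1$ if $\sin^2\theta<\lambda$. For such $\theta$, the function $F(\theta,\cdot)-1$ therefore has exactly one zero $\omega(\theta)$ in $(\theta,\pi/2)$, where its sign changes from positive to negative. This proves the first two assertions. The equation $G(0,\alpha_1)=1$ gives $\alpha_1=1-1/T$.

Expanding the squares shows that
\[
F^2+(\partial_\omega F)^2=1+U(\theta),\qquad F^2+(\partial_\theta F)^2=1+U(\omega).
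\]
At $\omega=\omega(\theta)$ we have $F=1$, while $F(\theta,\theta)>1$ and $F(\omega,\omega)>1$. Concavity then gives $\partial_\omega F<0<\partial_\theta F$. Hence $\partial_\omega F=-\sqrt{U(\theta)}$ and $\partial_\theta F=\sqrt{U(\omega)}$. By the implicit function theorem,
\[
\frac{\omega'(\theta)}{\sqrt{U(\omega(\theta))}}=\frac1{\sqrt{U(\theta)}}.
\]
Thus $\int_\theta^{\omega(\theta)}U^{-1/2}$ does not depend on $\theta$. Its value at $\theta=0$ is $I(\alpha_1)$, so $I(\alpha_q)=qI(\alpha_1)$. Since $I$ is increasing, $\alpha_q\ge\lambda$ holds exactly when $q\ge\Lambda$.

We prove rationality by induction. Let $1\le q<Q^*$ and $u=\alpha_q$. Since $G$ is symmetric, both $\alpha_{q-1}$ and $\alpha_{q+1}$ solve $G(u,v)=1$. Squaring twice shows that they are roots of
\[
\Bigl(1-\frac{uv}\lambda-T(1-u)(1-v)\Bigr)^2-\frac{4T}\lambda\,uv(1-u)(1-v).
\]
This polynomial in $v$ has rational coefficients and degree at most two. It is not zero, because its value at $v=1$ is $(1-u/\lambda)^2>0$. One of its two distinct roots is rational, so the other is rational too.
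\end{proof}

\subsection{Proof of Lemma~\ref{lem:obstruction}}\label{app:obstruction}

\begin{proof}
Since $Q<\Lambda$, we have $\alpha_Q<\lambda$. For $1\le q<Q$, we have $\tau_q>0$, and \eqref{eq:tangent} gives
\[
\ell_{\alpha_q,\alpha_{q+1}}(\lambda\tau_q)=\lambda T\phi(\tau_q)>\phi(\lambda\tau_q).
\]
By \eqref{eq:chord}, it follows that $\alpha_q<\lambda\tau_q<\alpha_{q+1}$. In particular, $0<\tau_1<\dots<\tau_{Q-1}<1$.

Suppose that the lemma is false. Let $\eta\to0$ and $r_q\to\tau_q$ for $1\le q<Q$, through rational values. The corresponding solutions have a limit point $0\le h_1\le\dots\le h_Q\le1$. Clearing denominators before passing to the limit gives $T(1-h_1)\ge1$, $h_Q\ge\lambda$, and
\begin{equation}\label{eq:limit}
\lambda\tau_q-h_qh_{q+1}\le\lambda T\phi(\tau_q)(1-h_q)(1-h_{q+1})\qquad(1\le q<Q).
\end{equation}

We show that $h_q\le\alpha_q$ for all $q$. For $q=1$, this is $T(1-h_1)\ge1$. Suppose that $h_q\le\alpha_q$ and $h_{q+1}>\alpha_{q+1}$, and put $x=\lambda\tau_q\in(\alpha_q,\alpha_{q+1})$. If $h_{q+1}=1$, then \eqref{eq:limit} gives $x\le h_q$, which is false. Otherwise, use \eqref{eq:chord}. Its factor $(x-u)/(1-u)$ is positive and decreasing for $u<x$, and its factor $(v-x)/(1-v)$ is positive and strictly increasing for $x<v<1$. Hence
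\[
\ell_{h_q,h_{q+1}}(x)>\ell_{\alpha_q,\alpha_{q+1}}(x)=\lambda T\phi(\tau_q),
\]
which contradicts \eqref{eq:limit}. We conclude that $h_Q\le\alpha_Q<\lambda$, although $h_Q\ge\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:all}

\begin{proof}
By continuity of $\Lambda$, there is a rational $T'\in(1,T)$ with $\Lambda(\lambda,T')\le Q$. Use the levels associated with $(\lambda,T')$. By Proposition~\ref{prop:sandwich}, $\cL_\alpha(T')$ contains a vector of throughput $\lambda\gamma_\infty$.

Let $\zeta^k=(T-T')d^k/|V|$ and $L=\lfloor T|V|/(T-T')\rfloor$. For commodity $k$, build an acyclic graph on the pairs $(v,i)$ with $v\in V$ and $0\le i\le L$. For every arc $a=(u,v)$ and all $i<j$, it has a copy of $a$ from $(u,i)$ to $(v,j)$. The flow on this copy is a sum of variables $f_1,\dots,f_Q\ge0$, subject to
\[
\sum_q\bar\delta_{a,q}f_q\le(j-i)\,\zeta^k\sum_qf_q.
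\]
We require a flow of value $\gamma b^k$ from $(s^k,0)$ to the vertices $(t^k,i)$. For each $a$ and $q$, we impose the quota \eqref{eq:quota} on the sum of the variables $f_q$ over all commodities and all copies of $a$. Maximizing $\gamma$ is a linear program of polynomial size.

Take a solution of \eqref{eq:mark}, \eqref{eq:quota} and \eqref{eq:lin} with factor $T'$. For each used path $p\in P^k$ and each $a\in p$, round $\sum_q\bar\delta_{a,q}w_{p,a,q}/z_p$ up to a multiple of $\zeta^k$. The total along $p$ is at most $T'd^k+|V|\zeta^k=Td^k$, so $p$ lifts to the new graph. The new program thus has value at least $\lambda\gamma_\infty$.

Conversely, decompose an optimal solution into polynomially many paths of the new graphs. Let each path inherit the class proportions of the copies that it uses. Its projection on $D$ is a walk whose mean delay, computed with $\bar\delta$, is at most $L\zeta^k\le Td^k$. Deleting cycles and merging identical paths of the same commodity preserves the quotas and this bound. We obtain a vector of $\cL_\alpha(T)\subseteq\cF_Q(T)$ with the same throughput.
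\end{proof}

\end{document}
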